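# Replicability is Asymptotically Free in Every Finite-armed Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential algorithm is $\rho$-replicable if two runs with a common seed and independent data take the same actions with probability at least $1-\rho$. Komiyama, Ito, Yoshida, and Koshino designed bandit algorithms for which this requirement leaves the asymptotic order of the regret unchanged. We show that the phenomenon holds for arbitrary algorithms and models, and with exact constants. Any algorithm that makes $T$ adaptive pulls of $K$ arms can be converted into a $\rho$-replicable one that makes at most $(1+\varepsilon)T+L$ pulls and multiplies the probability of every event by at most $e^L$. Here $L=C/\rho^2$, where $C$ depends only on $K$, $\varepsilon$, and the number of possible outputs. Consequently, replicability preserves every error exponent in fixed-budget identification. When the best arm or the correct answer is unique, it also preserves the leading constants of logarithmic regret and of fixed-confidence sample complexity. We prove that $C$ must be exponential in $K$, and that a polynomial suffices for guarantees stated arm by arm.

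## 1 Introduction

An adaptive experiment uses its early observations to decide what to measure next. Two laboratories that follow the same adaptive protocol on the same population will therefore usually perform different experiments. This makes their results hard to compare and to reproduce.

We study this issue in the multi-armed bandit model with arbitrary observations. A pull may return a reward, side information about other arms, or the whole trajectory of a policy.

### 1.1 Replicability

Impagliazzo et al. (2022) call an algorithm replicable if, for a shared random seed, its result is unlikely to change when the data are redrawn. Esfandiari et al. (2023) required this of the entire action sequence of a bandit algorithm. Their regret bound exceeds the usual one by a factor of $K^2/\rho^2$.

Komiyama et al. (2024) found that the price can be additive. Their regret is

$$O\Big(\sum_{a:\Delta_a>0}\frac1{\Delta_a}\Big(\log T+\frac{K^2\log(K(\log T)/\rho)}{\rho^2}\Big)\Big),$$

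where $\Delta_a$ is the gap of arm $a$. A low-regret algorithm already has to decide with high confidence, and the samples that buy this confidence also buy replicability.

That analysis concerns particular elimination algorithms, and it loses a constant factor. It leaves open whether replicability is free for sequential learning as such. The two standard techniques do not settle this. Randomized rounding needs a few well-concentrated statistics that drive the decisions, and a general algorithm has none. Repeating the algorithm and voting multiplies its cost.

### 1.2 Main results

Our main result, Theorem 2, takes any algorithm $\mathsf A$ with at most $T$ pulls and produces a $\rho$-replicable algorithm $\mathsf A'$. After discarding at most $\varepsilon T+L$ of its observations, $\mathsf A'$ holds a complete run $H'$ of $\mathsf A$. If $H$ denotes an ordinary run of $\mathsf A$, then

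$$\mathbb P_\nu[H'\in\mathcal E]\le e^L\,\mathbb P_\nu[H\in\mathcal E]\qquad\text{for every environment }\nu\text{ and every event }\mathcal E.\tag{1}$$

The number $L$ is proportional to $1/\rho^2$. It does not depend on $T$, the observation space, the model, or $\mathsf A$. Thus every guarantee of $\mathsf A$ with failure probability $\delta$ survives, with an additive loss of $L$ in $\log(1/\delta)$. Table 1 lists the consequences.

**Table 1.** Comparison with existing replicable sequential algorithms.

| Guarantee | Existing work | This work |
|---|---|---|
| Any property with probability $1-\delta$ | None known to us | Probability $1-e^L\delta$ (Theorem 2) |
| Fixed-budget error | None known to us | Every exponent of any algorithm (Theorem 5) |
| Regret as $T\to\infty$ | Optimal order for subgaussian arms (Komiyama et al., 2024) | Leading constant of any algorithm (Theorem 6) |
| Fixed-confidence cost | Order bounds in specific models (Hopkins et al., 2025) | Leading constant of any algorithm (Theorem 7) |

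The main difficulty is that an adaptive decision cannot be withdrawn. The algorithm must commit to a branch of $\mathsf A$ before seeing the data that determine the later branches. It must also be sure that a stable continuation will exist, whatever those data are. We construct a score for each branch that has small variance and that is always inherited, almost undiminished, by some continuation.

After the setup (Section 2), we give this construction for phased algorithms (Section 3) and extend it to fully sequential ones (Section 4). Section 5 gives the lower bound, and Section 6 the consequences for bandit problems. Proofs are in the appendices.

## 2 Problem Setup

There are $K$ arms and a measurable observation space $\mathcal X$. An *environment* $\nu=(\nu_1,\dots,\nu_K)$ is any tuple of distributions on $\mathcal X$. A *dataset* consists of independent variables $X_{a,j}\sim\nu_a$, and the $j$-th pull of arm $a$ reveals $X_{a,j}$.

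At each step, an algorithm either pulls an arm or stops with an output $Y\in[M]$. This choice is a measurable function of its seed and its past observations. A *run* $H$ records the seed, the pulls, the observations, and the output. We write $N_a$ for the number of pulls of arm $a$.

**Definition 1 ($\rho$-replicability).** An algorithm is $\rho$-replicable if, in every environment, two runs with the same seed and independent datasets have the same sequence of pulls and the same output with probability at least $1-\rho$.

This includes environments outside the model for which the algorithm was designed.

**Definition 2 (Simulation).** An algorithm $\mathsf A'$ *simulates* $\mathsf A$ with *distortion* $L$ if the following holds. On stopping, $\mathsf A'$ selects a seed and some of its own observations, which together form a run $H'$ of $\mathsf A$ satisfying (1). It returns the output of $H'$. Its other observations are called *discarded*.

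Replicability of $\mathsf A'$ concerns all its pulls, including the discarded ones. The selection itself need not replicate.

## 3 A General Transformation for Phased Algorithms

We begin with algorithms that branch only at a bounded number of decision points, as in the framework of Komiyama et al. (2024).

**Definition 3 (Phased algorithm).** Fix a rooted tree of depth at most $P$ in which every node has at most $B$ children. Each internal node $v$ has a batch $(b_{v,a})_{a\in[K]}$ of nonnegative integers. A phased algorithm starts at the root. At $v$, it pulls each arm $a$ exactly $b_{v,a}$ times, in order of index. It then moves to a child chosen as an arbitrary function of the seed and all observations so far. Its output is the leaf it reaches.

**Theorem 1.** Let $\varepsilon,\rho\in(0,1)$ and

$$L_0=25000\,\frac{K\log(8K/\varepsilon)}{\varepsilon}\cdot\frac{P^4B^2(8PB)^P}{\rho^2}.$$

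Every phased algorithm $\mathsf A$ is simulated with distortion $L_0$ by a $\rho$-replicable phased algorithm on the same tree. Its batches satisfy $b'_{v,a}\le(1+\varepsilon)b_{v,a}+L_0$, and $b'_{v,a}=0$ whenever $b_{v,a}=0$.

The construction uses the parameters

$$\gamma=\frac{\varepsilon}{8K},\quad \lambda=\log\frac1\gamma,\quad D=8P,\quad k=\frac{1536P^4B^2}{\gamma\rho^2},\quad R=k(DB)^P,\quad c_p=(DB)^{p-P}.$$

For $b_{v,a}>0$, set $b'_{v,a}=\lceil(1+\varepsilon)(b_{v,a}+R)\rceil$. Let $I_{v,a}$ index the $b'_{v,a}$ observations of arm $a$ taken at $v$, and let $I_v=\bigcup_aI_{v,a}$. For a node $w$, let $J_w$ be the union of $I_v$ over the strict ancestors $v$ of $w$. These are the observations available when we decide whether to enter $w$.

Fix the seed of $\mathsf A$. A set $S\subseteq J_w$ is *full at $v$* if $|S\cap I_{v,a}|\ge b_{v,a}$ for every $a$. Put $h_w(S)=1$ if both of the following hold, and $h_w(S)=0$ otherwise:

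- $S$ is full at every strict ancestor $v$ of $w$.
- $\mathsf A$ reaches $w$ when it is fed, at each such $v$, the first $b_{v,a}$ observations in $S\cap I_{v,a}$ for each $a$.

A *thinning* of $S$ deletes each element independently with probability $\gamma$. For a function $\varphi$ on sets, $\mathsf Q\varphi(S)$ is the mean of $\varphi$ over a thinning of $S$. For $w$ at depth $p$, define

$$
\begin{aligned}
F_w(S)&=-\log \mathsf Qh_w(S)\in[0,\infty],\\
V_w(S)&=\min_{E\subseteq S}\Big\{c_p|E|+k\Big(1-\frac{F_w(S\setminus E)}{\lambda R}\Big)_+\Big\},\\
G_w&=\log\,(\mathsf Qe^{V_w})(J_w).
\end{aligned}
$$

The quantity $F_w$ measures how implausible the branch $w$ is. It can jump to infinity when one observation is removed. The value $V_w$ is large only if $w$ stays plausible after adversarial deletions. Deletions are cheaper near the root, so early decisions must be more robust than later ones. Finally, $G_w$ smooths $V_w$. It takes values in $[0,k]$ and has standard deviation $O(\sqrt{k/\gamma})$, regardless of the batch sizes.

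**Algorithm 1 (Replicable Simulation).**

1. Draw the seed of $\mathsf A$ and independent $U_1,\dots,U_P\sim\mathrm{Unif}(0,1)$ from the shared seed. Set $\theta_p=k-(4p-U_p)k/D$. Start at the root.
2. At an internal node $v$ of depth $p-1$, pull each arm $a$ exactly $b'_{v,a}$ times. Move to the first child $w$ with $G_w\ge\theta_p$.
3. At a leaf $w$, draw $S$ by thinning $J_w$ twice, conditioned on $h_w(S)=1$. Return the run of $\mathsf A$ on $S$.

Appendix A shows that steps 2 and 3 are well defined on every dataset.

## 4 A Transformation for Fully Sequential Algorithms

A fully sequential algorithm can be served from buffers that are refilled in large chunks. The sequence of refills forms a tree whose depth does not depend on $T$. This gives our main result. Below, $C$ denotes a universal constant.

**Theorem 2.** Let $\varepsilon,\rho\in(0,1)$, let $\kappa=2K/\varepsilon+\log M$, and let

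$$L=\kappa^{C\kappa}/\rho^2.$$

For every $T$, every algorithm with at most $T$ pulls and output in $[M]$ is simulated with distortion $L$ by a $\rho$-replicable algorithm that discards at most $\varepsilon T+L$ observations. In particular, the latter makes at most $(1+\varepsilon)T+L$ pulls.

Many bandit guarantees bound each $N_a$ separately. Such guarantees can be transferred at polynomial cost.

**Theorem 3.** In the setting of Theorem 2, let $L_1=C(K+M)^7\log^2(2T)/(\varepsilon^4\rho^2)$. There is a $\rho$-replicable simulation with distortion $L_1$ whose pull counts $N'_a$ satisfy

$$\mathbb P_\nu[N'_a>(1+\varepsilon)m+L_1]\le e^{L_1}\,\mathbb P_\nu[N_a>m]$$

for every environment $\nu$, arm $a$, and integer $m\ge0$.

## 5 Lower Bound for Replicable Simulation

Theorem 3 does not preserve the total budget. The next theorem shows that preserving it, even within a factor of two, forces an exponential distortion.

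**Theorem 4.** Let $s\ge1$ be an integer, $K\ge8s+1$, and $\beta=2^s/(16s)$. For infinitely many $T$, there is a finite class of environments, each with a correct answer in $\{0,1\}$, with the following properties.

1. Some algorithm with at most $T$ pulls errs with probability at most $2e^{-\beta}$ throughout the class.
2. Every $\frac12$-replicable algorithm with at most $2T$ pulls errs with probability at least $1/8$ on some member of the class.

**Remark (Comparison with the upper bound).** Fix $\varepsilon<1$, $\rho\le1/2$, and $M\ge2$. Taking $T$ large in Theorem 4 shows that any horizon-free $L$ in Theorem 2 is at least $\beta-\log16$. The best possible $\log L$ therefore lies between $\Omega(K)$ and $O(K\log K)$. The factor $1/\rho^2$ is also necessary, by the standard coin argument recalled in Appendix C.

## 6 Consequences for Bandit Problems

In this section $K$ and $M$ are fixed. Each new algorithm is built from the given one without knowledge of the environment.

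**Theorem 5 (Fixed budget).** Let $\mathsf A_T$ make at most $T$ pulls and output $Y_T\in[M]$. If $\rho_T^2T\to\infty$, there are $\rho_T$-replicable algorithms with at most $T$ pulls whose outputs $Y'_T$ satisfy, for every $\nu$ and $y$,

$$\liminf_{T\to\infty}-\frac1T\log\mathbb P_\nu[Y'_T=y]\ \ge\ \liminf_{T\to\infty}-\frac1T\log\mathbb P_\nu[Y_T=y].$$

In fixed-budget identification, exponents on different instances trade off against each other (Komiyama et al., 2022; Degenne, 2023). Theorem 5 shows that replicability leaves this entire trade-off unchanged.

For regret, associate with $\nu$ any vector of gaps $\Delta_a\ge0$ with exactly one zero, and let $\mathrm{Reg}_\nu(\mathsf A)=\sum_a\Delta_a\mathbb E_\nu N_a$. The observations need not be rewards.

**Theorem 6 (Regret).** Let $\mathsf A_T$ make exactly $T$ pulls. If $\rho_T^2\log T\to\infty$, there are $\rho_T$-replicable algorithms $\mathsf A'_T$ with exactly $T$ pulls such that, for every environment and every such gap vector,

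$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_\nu(\mathsf A'_T)}{\log T}\le\limsup_{T\to\infty}\frac{\mathrm{Reg}_\nu(\mathsf A_T)}{\log T}.$$

Applied to KL-UCB (Cappé et al., 2013), this gives the Lai–Robbins constant. It likewise transfers the optimal constants for finite-armed linear bandits (Lattimore and Szepesvári, 2017) and for general interactive decision making (Dong and Ma, 2023).

The condition on $\rho_T$ has the right order. For $\rho<1/18$ and $\Delta\le1/8$, Deb and Banerjee (2026, Theorem 2) prove regret $\Omega(\min\{(K-1)/(\rho^2\Delta),T\Delta\})$ on one of $K$ fixed Bernoulli instances. Logarithmic regret is thus impossible when $\rho_T^2\log T\to0$.

Finally, consider any class of environments, each with a unique correct answer in $[M]$. An algorithm is *$\delta$-correct* if it stops with a wrong answer with probability at most $\delta$ throughout the class.

**Theorem 7 (Fixed confidence).** Let $\mathsf A_\delta$ be $\delta$-correct, with $\tau_\delta$ pulls. If $\rho_\delta^2\log(1/\delta)\to\infty$ as $\delta\to0$, there are $\rho_\delta$-replicable $\delta$-correct algorithms, with $\tau'_\delta$ pulls, such that throughout the class

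$$\limsup_{\delta\to0}\frac{\mathbb E_\nu\tau'_\delta}{\log(1/\delta)}\le\limsup_{\delta\to0}\frac{\mathbb E_\nu\tau_\delta}{\log(1/\delta)}.$$

In particular, the optimal constant of Garivier and Kaufmann (2016) is attainable with a replicable sampling sequence and stopping time.

## 7 Related Work

The closest work is Komiyama et al. (2024), from which we take the question and the use of randomized thresholds at decision points. Such thresholds go back to Impagliazzo et al. (2022). Deb et al. (2026) and Bollini et al. (2026) developed replicable optimistic algorithms. Deb and Banerjee (2026) showed that the worst-case overhead in the gap-dependent regret is of order $K/\rho^2$, up to logarithms. These works treat specific models, where their finite-time bounds are much better than our general ones.

**Generic transformations.** Bun et al. (2023) convert private algorithms into replicable ones with polynomial overhead. Aamand et al. (2026) make testers replicable when the test statistic has a known mean and a bounded variance. Banihashem et al. (2026) prove composition theorems and show that, for a broad class of problems, $\log(1/\delta)$ can be separated additively from $1/\rho^2$. None of these results converts an arbitrary adaptive algorithm at a cost factor of $1+\varepsilon$.

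**Subsampling and deletion.** Subsampling stabilizes arbitrary algorithms in Blanc (2023) and Soloff et al. (2024). Our $V_w$ resembles the inverse-sensitivity scores and Lipschitz extensions of differential privacy (Asi and Duchi, 2020). Lemma 3 uses the entropy argument that Impagliazzo, Moore, and Russell (2014) gave for Chang's inequality. What is new is a combination of these devices that can be passed down a decision tree with a loss independent of the sample size.

**Other ingredients.** The pilot-and-verify design in Appendix D is familiar from asymptotically optimal bandit algorithms (Lattimore and Szepesvári, 2017; Dong and Ma, 2023). The lower bound uses the secret sharing scheme of Shamir (1979).

## 8 Discussion

With finitely many arms and outputs, replicability costs an additive constant in the log-confidence and a vanishing fraction of the samples. Three questions remain open.

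- Our transformation takes exponential time. Which algorithms admit an efficient version?
- Must the distortion be exponential in $1/\varepsilon$?
- Does Theorem 6 hold with the same constant when several arms are optimal?

### 8.1 Summary for Practitioners

Theorems 5–7 show that the usual asymptotic benchmarks remain the right targets for a replicable design. A worse leading constant is a property of the method used, since replicability does not force it. Algorithm 1 establishes what is possible, but its constants are far too large for direct use.

## A Proofs on Algorithm 1

Fix $\nu$ and the seed of $\mathsf A$. All bounds can afterwards be averaged over this seed. Draw independent observations for all nodes in advance. This does not change the law of a run, and it defines $G_w$ also for unvisited nodes. Note that $h_w(S)$, $F_w(S)$, and $V_w(S)$ depend only on the observations indexed by $S$.

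### A.1 Properties of the scores

**Lemma 1.** We have $0\le V_w\le k$, and $|V_w(S)-V_w(S\setminus\{i\})|\le1$ for $i\in S$.

*Proof.* Taking $E=\emptyset$ gives $V_w\le k$. A thinning of $S$ deletes $i$ with probability $\gamma$, and conditionally on this it is a thinning of $S\setminus\{i\}$. Hence $\mathsf Qh_w(S)\ge\gamma\,\mathsf Qh_w(S\setminus\{i\})$. Iterating,

$$F_w(S\setminus E)\ge F_w(S)-\lambda|E|.\tag{2}$$

If $E$ is optimal for $S\setminus\{i\}$, then $E\cup\{i\}$ shows that $V_w(S)\le V_w(S\setminus\{i\})+c_p$. If $E$ is optimal for $S$, then $E\setminus\{i\}$ and (2) show that $V_w(S\setminus\{i\})\le V_w(S)+k/R$. Both $c_p$ and $k/R$ are at most $1$. ∎

**Lemma 2 (Inheritance).** On every dataset, every internal node $v$ has a child $w$ with $G_w\ge G_v-3k/D$.

*Proof.* Let $v$ have depth $p-1$. All its children $w$ have $J_w=J:=J_v\cup I_v$. Since $\mathsf A$ moves from $v$ to exactly one child,

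$$\sum_wh_w(S)=h_v(S\cap J_v)\,\mathbf 1[S\text{ is full at }v].$$

Thinning acts independently on $J_v$ and $I_v$, so

$$\sum_we^{-F_w(S)}=e^{-F_v(S\cap J_v)}\,q(S),\tag{3}$$

where $q(S)$ is the probability that a thinning of $S$ is full at $v$.

By Markov's inequality and a union bound, with probability at least $1/2$ a thinning of any subset of $J$ deletes at most $2K\gamma b'_{v,a}=\varepsilon b'_{v,a}/4$ elements of each $I_{v,a}$. Call $S\subseteq J$ *ample* if it misses at most that many elements of each $I_{v,a}$. For $b_{v,a}>0$ we have $(1-\varepsilon/2)b'_{v,a}-R\ge b_{v,a}$. Therefore

$$q(S\setminus E)\ge1/2\quad\text{if }S\text{ is ample and }|E|\le R.\tag{4}$$

Let $S$ be ample and put $t=\max_wV_w(S)$. Let $E_w$ attain the minimum in $V_w(S)$. Both terms of that minimum are nonnegative, so

$$|E_w|\le k/c_p,\qquad F_w(S\setminus E_w)\ge\lambda R(1-t/k).$$

The union $E=\bigcup_wE_w$ satisfies $|E|\le Bk/c_p=k/(Dc_{p-1})\le R/D$. By (2), every child has $F_w(S\setminus E)\ge\lambda R(1-t/k-1/D)$. By (3) and (4),

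$$F_v((S\setminus E)\cap J_v)\ge\lambda R(1-t/k-1/D)-\log(2B).$$

Using $E\cap J_v$ in the definition of $V_v$, we get

$$V_v(S\cap J_v)\le\frac kD+t+\frac kD+\frac{k\log(2B)}{\lambda R}\le\max_wV_w(S)+\frac{2k}D+1.$$

Now let $S$ be a thinning of $J$. It is ample with probability at least $1/2$, independently of $S\cap J_v$. Exponentiating and averaging gives

$$\sum_we^{G_w}\ge\tfrac12e^{G_v-2k/D-1}.$$

The lemma follows because $1+\log(2B)\le k/D$. ∎

**Lemma 3 (Variance).** For every node $w$, $\mathrm{Var}(G_w)\le6k/\gamma$.

*Proof.* Fix the dataset. Let $\mu$ be the law of a thinning of $J_w$, and let $\pi(S)=\mu(S)e^{V_w(S)-G_w}$. This is a probability distribution, and $\mathrm{KL}(\pi\|\mu)\le k$ because $V_w\le k$ and $G_w\ge0$.

For $i\in J_w$, put

$$G^{(i)}=\log(\mathsf Qe^{V_w})(J_w\setminus\{i\}),\qquad u_i=G^{(i)}-G_w.$$

Lemma 1 gives $|u_i|\le1$. Moreover, $\pi(i\notin S)=\gamma e^{u_i}$. Since $\mu$ is a product measure, $\mathrm{KL}(\pi\|\mu)$ is at least the sum of the divergences of the marginals. The Bernoulli divergence satisfies $\mathrm{kl}(x,\gamma)\ge x\log(x/\gamma)-x+\gamma$. Hence

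$$k\ge\sum_i\mathrm{kl}(\gamma e^{u_i},\gamma)\ge\gamma\sum_i(u_ie^{u_i}-e^{u_i}+1)\ge\frac\gamma6\sum_iu_i^2.$$

The last step uses $ue^u-e^u+1=\int_0^uxe^x\,dx\ge u^2/(2e)$ for $|u|\le1$.

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that $\mathrm{Var}(Z)\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z$ and the $Z_i$ are square-integrable functions of independent variables and $Z_i$ does not depend on the $i$-th one. Apply it with $Z=G_w$ and $Z_i=G^{(i)}$. ∎

### A.2 Replicability of Algorithm 1

The root has score $k$. If the current node has depth $p-1$ and score at least $k-4(p-1)k/D$, then by Lemma 2 some child has score at least $k-(4p-1)k/D\ge\theta_p$. The chosen child has score at least $\theta_p\ge k-4pk/D$. By induction, step 2 is always possible, and

$$G_w\ge k/2\quad\text{at every visited node }w.\tag{5}$$

**Lemma 4 (Reference leaf).** There is a leaf, determined by $\nu$, the seed of $\mathsf A$, and $U_1,\dots,U_P$, that Algorithm 1 reaches with probability at least $1-\rho/2$.

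*Proof.* Define a reference path by running step 2 with $\mathbb EG_w$ in place of $G_w$, taking the first child if none qualifies. The algorithm can leave this path only if, for some $p$, the threshold $\theta_p$ lies between $G_w$ and $\mathbb EG_w$ for a child $w$ of the reference node at depth $p-1$.

That node depends only on $U_1,\dots,U_{p-1}$. It is therefore independent of the data and of $\theta_p$, which is uniform on an interval of length $k/D$. By Lemma 3, the probability of leaving the path is at most

$$PB\cdot\frac Dk\sqrt{\frac{6k}\gamma}=8P^2B\sqrt{\frac6{\gamma k}}=\frac\rho2.\qquad∎$$

The leaf determines all pulls, and two runs with the same seed have the same reference leaf. Hence Algorithm 1 is $\rho$-replicable.

### A.3 Distortion of Algorithm 1

If $V_w(S)>0$, then taking $E=\emptyset$ shows that $\mathsf Qh_w(S)>e^{-\lambda R}$. Thus, for every $S$,

$$e^{V_w(S)}\le1+e^{k+\lambda R}\,\mathsf Qh_w(S).$$

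Average this over a thinning of $J_w$. Since $e^{k/2}\ge2$, inequality (5) shows that the leaf reached satisfies

$$\mathsf Q^2h_w(J_w)\ge e^{-k-\lambda R}.$$

In particular, step 3 is well defined.

For a leaf $w$ and an event $\mathcal E$, let $h_w^{\mathcal E}(S)$ indicate that $h_w(S)=1$ and that the resulting run lies in $\mathcal E$. A fixed set $S$ either fails to be full or feeds $\mathsf A$ independent observations with the correct laws. So $\mathbb Eh_w^{\mathcal E}(S)\le\mathbb P[H\in\mathcal E,\ H\text{ reaches }w]$. Therefore

$$
\begin{aligned}
\mathbb P[H'\in\mathcal E]&=\sum_w\mathbb E\Big[\mathbf 1[\text{Algorithm 1 reaches }w]\,\frac{\mathsf Q^2h_w^{\mathcal E}(J_w)}{\mathsf Q^2h_w(J_w)}\Big]\\
&\le e^{k+\lambda R}\sum_w\mathbb E\,\mathsf Q^2h_w^{\mathcal E}(J_w)\le e^{k+\lambda R}\,\mathbb P[H\in\mathcal E].
\end{aligned}
$$

Also $b'_{v,a}\le(1+\varepsilon)b_{v,a}+2R+1$. Both $k+\lambda R$ and $2R+1$ are at most $2\lambda R\le L_0$. This proves Theorem 1. ∎

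## B Proofs on Fully Sequential Algorithms

*Proof of Theorem 2.* Let $s=\lceil\varepsilon T/(3K)\rceil$. Run $\mathsf A$ with one buffer per arm. When it requests an arm whose buffer is empty, refill that buffer with $s$ pulls. This leaves at most $K(s-1)\le\varepsilon T/3$ observations unused. The number of refills is at most $4T/(3s)\le4K/\varepsilon$.

The buffered algorithm is phased. The root has an empty batch. At each decision point, it names the next arm to refill or announces that it stops, and the tree allows at most $4T/(3s)$ refills. After stopping, it announces its output bit by bit, with empty batches. We may thus take

$$B=K+1,\qquad P=\lfloor4K/\varepsilon\rfloor+1+\lceil\log_2M\rceil.$$

Apply Theorem 1 with accuracy $\varepsilon/3$. A run of the buffered algorithm contains a run of $\mathsf A$ with the correct law, so (1) holds with $L_0$. Each batch involves at most one arm, so the number of discarded observations is at most

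$$\frac{\varepsilon T}3+\frac\varepsilon3\cdot\frac{4T}3+PL_0\le\varepsilon T+PL_0.$$

Finally, $P$, $B$, and $K/\varepsilon$ are all $O(\kappa)$, and $\kappa\ge2$. Hence $PL_0\le\kappa^{C\kappa}/\rho^2$. ∎

*Proof of Theorem 3.* Let $t_0=0$ and $t_{j+1}=\min\{T,\lfloor(1+\varepsilon/3)t_j\rfloor+1\}$. Then $t_r=T$ for some $r=O(\varepsilon^{-1}\log(2T))$. A *box* is a vector $n\in\{t_0,\dots,t_r\}^K$.

For each box, define a one-phase algorithm $\mathsf A_n$. It takes $n_a$ observations of each arm $a$ and runs $\mathsf A$ on them. It reports either the output of $\mathsf A$ or the first arm that runs out. An arm with $n_a=T$ cannot run out, and we omit that leaf.

Apply Theorem 1 to $\mathsf A_n$ with $P=1$, $B=K+M$, accuracy $\varepsilon/3$, and replicability $\rho'=\rho/(Kr+1)$. The resulting algorithms $\mathsf A'_n$ share the seed of $\mathsf A$, use independent thresholds, and all read prefixes of one dataset.

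Start at $n=0$. Evaluate $\mathsf A'_n$, pulling whichever required observations are still missing. If it reports arm $a$, increase $n_a$ to the next grid value and repeat. Otherwise, return its run of $\mathsf A$.

*Replicability.* Fix the seed of $\mathsf A$. Following the reference leaves of Lemma 4 gives a reference walk through at most $Kr+1$ boxes. Whether it visits $n$ is independent of the data and of the threshold of $\mathsf A'_n$. A run therefore leaves the reference walk with probability at most $(Kr+1)\rho'/2=\rho/2$.

*Distortion and pull counts.* A union bound over boxes gives distortion $L_0+K\log(r+1)\le L_1$. If arm $a$ is never reported at a box with $n_a\ge m$, then its final coordinate is at most $(1+\varepsilon/3)m$, and so $N'_a\le(1+\varepsilon)m+L_0$. For each box with $n_a\ge m$, the probability that $\mathsf A'_n$ reports $a$ is at most $e^{L_0}\mathbb P[N_a>m]$. Another union bound completes the proof. ∎

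## C Proofs on the Lower Bound

*Proof of Theorem 4.* Take any integer $n\ge\beta$ and put $T=(s+1)n$. Let $\mathbb F$ be the field with $2^r$ elements, where $r\ge\binom{8s}s$ is so large that $sn^2/(2^r-1)\le e^{-\beta}$. Identify $\mathbb F$ additively with $\{0,1\}^r$. Assign a distinct coordinate to each $s$-element set $S\subseteq[8s]$, and write $z_S$ for that coordinate of $z\in\mathbb F$.

An environment is specified by its answer $y\in\{0,1\}$ and by polynomials $\varphi_1,\dots,\varphi_{8s}$ over $\mathbb F$ of degree less than $n$.

- Arm $a\le8s$ returns $(x,\varphi_a(x))$, where $x$ is uniform on $\mathbb F\setminus\{0\}$.
- With probability $\beta/n$, arm $8s+1$ returns a *clue* $\big(S,\ y+\sum_{a\in S}\varphi_a(0)_S\bmod2\big)$, where $S$ is a uniform $s$-element set. Otherwise it returns a blank.
- Any remaining arms return blanks.

For part 1, pull arm $8s+1$ exactly $n$ times and take the first clue. Pull each arm of its set $n$ times, interpolate the polynomials, and recover $y$. This fails only if there is no clue or an evaluation point repeats on some arm. The total probability of these events is at most $2e^{-\beta}$.

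For part 2, draw the environment uniformly. Let $W$ be the set of arms in $[8s]$ pulled at least $n$ times. Then $|W|\le2(s+1)\le4s$. Call a run *lucky* if it observes a clue with $S\subseteq W$.

Take two runs with a common seed. Their sets $W^{(1)}$ and $W^{(2)}$ agree with probability at least $1/2$. The positions and sets of the clues in the first dataset are independent of $W^{(2)}$. A uniform $S$ lies in a given set of size at most $4s$ with probability at most $2^{-s}$. Hence

$$\mathbb P[\text{the first run is lucky}]\le\frac12+2T\cdot\frac\beta n\cdot2^{-s}\le\frac12+4s\beta2^{-s}=\frac34.$$

Now fix a seed and an unlucky transcript. For each distinct set $S$ among its clues, choose an arm $a(S)\in S\setminus W$. Each arm $a\in[8s]\setminus W$ was evaluated at no more than $n-1$ points. So there is a polynomial $\psi_a$ of degree less than $n$ that vanishes at those points and has $\psi_a(0)_S=1$ exactly for the clue sets with $a(S)=a$.

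Flip $y$ and add $\psi_a$ to each such $\varphi_a$. This is a bijection of the class that preserves the probability of the transcript. Given the transcript, $y$ is therefore uniform. The average error probability is at least $\frac14\cdot\frac12=\frac18$. ∎

**Dependence on $\rho$.** We recall the coin argument of Impagliazzo et al. (2022). Let $\mathsf A$ pull a $\mathrm{Bernoulli}(\sin^2x)$ arm once and output its observation, where $x\in[0,\pi/2]$. Suppose a $\rho$-replicable simulation uses at most $N$ pulls. For almost every seed, its probability $f(x)$ of outputting $1$ has $f(0)=0$ and $f(\pi/2)=1$. The Fisher information of $N$ observations is $4N$, so Cauchy–Schwarz gives $|f'|\le\sqrt N$. Thus

$$\frac{\pi\rho}2\ge\mathbb E\int_0^{\pi/2}2f(1-f)\,dx\ge\frac1{3\sqrt N}.$$

It follows that $L+2\ge1/(23\rho^2)$ in Theorem 2.

## D Proofs on Bandit Problems

*Proof of Theorem 5.* Choose $\varepsilon_T\to0$ so slowly that the distortion in Theorem 2 is at most $\varepsilon_TT$ for all large $T$. This is possible because $\rho_T^2T\to\infty$. Simulate $\mathsf A_{T'}$ with $T'=\lfloor(1-2\varepsilon_T)T\rfloor$. This takes at most $(1+\varepsilon_T)T'+\varepsilon_TT\le T$ pulls, and

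$$\mathbb P[Y'_T=y]\le e^{\varepsilon_TT}\,\mathbb P[Y_{T'}=y].$$

Since $T'/T\to1$, the claim follows. For the finitely many remaining $T$, use a constant algorithm. ∎

The other two theorems share a lemma. Suppose that for every $n$ we have an *$n$-trial*: an algorithm with at most $n$ pulls that either votes for an element of $[M]$ or abstains. Let $Z_a$ be its number of pulls of arm $a$.

**Lemma 5 (Certification).** There are a constant $g_0$ and a function $\eta(g)\to0$, depending only on $K$ and $M$, with the following property. Let $\rho\in(0,1)$ and $\ell$ satisfy $g:=\rho^2\ell\ge g_0$, and put $n=\lceil\log g\rceil$. There is a $\rho$-replicable algorithm that answers in $[M]$ or abstains, such that for every $\nu$ and $y$:

1. If the $n$-trial votes in $[M]\setminus\{y\}$ with probability at most $(\log n)^2/n$, then the algorithm answers in $[M]\setminus\{y\}$ with probability at most $e^{-\ell}$.
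2. If the $n$-trial votes for $y$ with probability at least $1-n^{-1/2}$, then the algorithm abstains with probability at most $\exp(-g^{1/3})$.
3. For every arm, $\mathbb EN_a\le(1+\eta(g))\,\ell\,\mathbb EZ_a/\log n+\eta(g)\ell$.

*Proof.* All asymptotics are as $g\to\infty$, uniformly in $\nu$ and in $\ell\ge g$. Let

$$\xi=(\log n)^{-1/2},\qquad m_1=\lceil\ell/\sqrt g\rceil,\qquad m_2=\lceil(1+4\xi)\ell/\log n\rceil.$$

Consider the following two-phase algorithm, in which all trials have independent seeds.

- **Pilot.** Pull each arm $nm_1$ times and run $m_1$ trials on disjoint observations. Report $u_a=\lceil\bar Z_a\rceil+2$ for each $a$, where $\bar Z_a$ is the average pull count.
- **Verification.** Pull each arm $a$ exactly $u_am_2$ times and run $m_2$ trials successively on these observations. If the observations suffice and some answer receives at least $(1-\xi)m_2$ votes, return it. Otherwise, abstain.

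To analyze verification, extend its observations to infinite sequences, so that the $m_2$ trials are independent and identically distributed. Hoeffding's inequality gives the following for large $g$.

The pilot satisfies $\mathbb EZ_a+1\le u_a\le\mathbb EZ_a+4$ for all $a$, except with probability $2Ke^{-2m_1/n^2}$. Given such a pilot, the observations run out with probability at most $Ke^{-2m_2/n^2}$. Under the hypothesis of part 2, the answer $y$ receives fewer than $(1-\xi)m_2$ votes with probability at most $e^{-2m_2/n^2}$, because $\xi-n^{-1/2}\ge1/n$. As $m_2\ge m_1$, the abstention probability is then at most $(3K+1)e^{-2m_1/n^2}$.

Under the hypothesis of part 1, an answer other than $y$ has probability at most

$$2^{m_2}\Big(\frac{(\log n)^2}n\Big)^{(1-\xi)m_2}\le n^{-(1-2\xi)m_2}\le e^{-(1+\xi)\ell}.$$

Apply Theorem 1 with $P=2$, $B=\max\{(n+1)^K,M+1\}$, and $\varepsilon=1/n$. Its distortion is

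$$L_0=n^{O(1)}/\rho^2=\ell\,g^{-1+o(1)}.$$

For large $g$, we have $L_0\le\xi\ell$, which proves part 1. We also have $L_0\le m_1/n^2$ and $m_1/n^2\ge\sqrt g/n^2$, so

$$(3K+1)e^{L_0-2m_1/n^2}\le\exp(-g^{1/3}).$$

This proves part 2. It also bounds the probability that the transformed algorithm reports some $u_a>\mathbb EZ_a+4$. Since $u_a\le n+2$ always, its expected report is at most $\mathbb EZ_a+5$. Therefore

$$\mathbb EN_a\le(1+1/n)\big(nm_1+m_2(\mathbb EZ_a+5)\big)+2L_0.$$

Here $nm_1$, $m_2$, and $L_0$ are $o(\ell)$, and $m_2=(1+o(1))\ell/\log n$. This proves part 3. ∎

*Proof of Theorems 6 and 7.* For Theorem 6, set $\delta=1/T$ and $M=K$. The $n$-trial runs $\mathsf A_n$ and votes for its most pulled arm. For Theorem 7, the $n$-trial runs $\mathsf A_{1/n}$ and votes for its output, abstaining if it needs more than $n$ pulls.

Let $\ell=\max\{\log(2/\delta),4g_0/\rho^2\}$. In stages $j=1,2,\dots$, apply Lemma 5 with fresh data, a fresh seed, and parameters

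$$\ell_j=8^{j-1}\ell,\qquad\rho_j=2^{-j}\rho,\qquad g_j=\rho_j^2\ell_j=2^{j-3}\rho^2\ell.$$

Stop at the first answer. For Theorem 6, then pull the answered arm repeatedly, and cut the whole procedure off at $T$ pulls. The procedure is $\rho$-replicable because $\sum_j\rho_j=\rho$. By hypothesis, $g_1\to\infty$, and eventually $\ell=\log(2/\delta)$.

In Theorem 7, every trial votes wrongly with probability at most $1/n$ throughout the class. By part 1, the error probability is at most $\sum_je^{-\ell_j}\le\delta$.

Now fix $\nu$ for which the right-hand side $c$ of the theorem is finite. Let a pull of arm $a$ cost $\omega_a=\Delta_a$ in Theorem 6 and $\omega_a=1$ in Theorem 7. In both cases,

$$\sum_a\omega_a\mathbb EZ_a\le(c+o(1))\log n.$$

In Theorem 6, a wrong vote entails at least $n/K$ pulls of a suboptimal arm. In Theorem 7, an abstention entails $n$ pulls. By Markov's inequality, a trial therefore fails to vote correctly with probability $O((\log n)/n)$. Once $g_1$ is large, the hypotheses of parts 1 and 2 hold at every stage.

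By part 3, stage $j$ has expected cost at most $(c+o(1))\ell_j$, uniformly in $j$. By part 2, stage $j+1$ is reached with probability at most $\exp(-g_j^{1/3})$. The expected cost of all stages is thus at most

$$(c+o(1))\,\ell\,\Big(1+\sum_{j\ge1}8^j\exp(-g_j^{1/3})\Big)=(c+o(1))\log(1/\delta).$$

This proves Theorem 7. In Theorem 6, the answered arm is suboptimal with probability at most $1/T$ for large $T$, so committing to it adds at most $\max_a\Delta_a$ to the regret. ∎
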